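# An Approximate Companion to Menger's Theorem for Hypergraph Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the companion to Menger's theorem for hypergraphs from one hyperpath to arbitrary pairwise connectivity requirements. Let $k$ be the largest requirement, and let $\rho$ be the smaller of the largest hyperedge size and the number of terminals. Then the cheapest network and the best fractional hypercut packing (with overloads charged) differ by a factor of at most $\ln\rho+O(\sqrt{\ln\rho\,\ln 2k}+\ln 2k)$. The leading term is best possible, and a network within this factor can be found in polynomial time.

## 1 Introduction

Consider a hypergraph $H=(V,\mathcal E)$, possibly with parallel hyperedges, and rational costs $c_e\ge0$. A set $A\subseteq V$ *crosses* $X\subseteq V$ if it meets both $X$ and $V\setminus X$. The hyperedges that cross $X$ form the *hypercut* $\delta(X)$. For $F\subseteq\mathcal E$ we put $d_F(X)=|F\cap\delta(X)|$.

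Each pair $u,v$ from a set $T\subseteq V$ of *terminals* has an integer *requirement* $\kappa(u,v)\ge0$. A *network* is a set $F\subseteq\mathcal E$ that contains $\kappa(u,v)$ hyperedge-disjoint $uv$-hyperpaths for every pair. We assume throughout that a network exists. By Menger's theorem for hypergraphs, $F$ is a network if and only if $d_F\ge f$, where
$$f(X)=\max\{\kappa(u,v): u\in T\cap X,\ v\in T\setminus X\},\qquad \max\emptyset=0 .$$
Let $k\ge1$ be the largest requirement, let $r\ge2$ bound the size of the hyperedges of positive cost, and put
$$\rho=\min\{r,|T|\}.$$

A *packing* assigns a weight $y_X\ge0$ to each hypercut $\delta(X)$. Its *value* is
$$\sum_X f(X)\,y_X-\sum_{e\in\mathcal E}\max\Big\{0,\sum_{X:\,e\in\delta(X)}y_X-c_e\Big\}.$$
The second sum charges for overloaded hyperedges. It reflects that a hyperedge can be bought only once. We write $L$ for the maximum value of a packing.

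Borndörfer and Karbstein proved the following for a single requirement of one.

**Proposition 1 (Companion to Menger's Theorem [2]).** *Let $T=\{s,t\}$, $k=1$, and let $c$ be integral. Then a cheapest network costs exactly $L$, and $L$ is attained by an integral packing without overloads.*

Both conclusions fail for more terminals. Take the complete graph on $n$ nodes with unit costs and unit requirements. A network costs at least $n-1$, whereas $L=n/2$, and no two cuts are disjoint. A general companion theorem must therefore allow a factor and fractional weights.

Finding a cheapest network is known as survivable network design in hypergraphs. In terms of the hyperedge size, the published guarantees that we know of are linear in $r$. Zhao, Nagamochi and Ibaraki [18] obtained $r(1+\frac12+\dots+\frac1k)$. Jain's iterated rounding [11] leads to a factor linear in $r$ and independent of $k$, see [6]. For connecting one set of terminals, see also [3].

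Logarithmic guarantees come from node-weighted graphs and grow with the number of terminals or nodes. They are $2\ln|T|$ [13] and $(1.35+\varepsilon)\ln|T|$ [10] for Steiner trees, and $O(k\log n)$ for element-connectivity requirements on $n$ nodes, see [15] and the discussions in [5, 8]. Raising the connectivity one unit at a time pays the logarithm again for each unit. With LP scaling this gives a product of two logarithms, as in the related directed problem of [4].

We prove a bound in which the two logarithms are added, the first depends only on $\rho$, and its coefficient is one.

## 2 An Approximate Companion Theorem

Our main result is the following.

**Theorem 2.** *There are an absolute constant $C$ and a deterministic polynomial-time algorithm that computes a network $F$ with*
$$L\ \le\ c(F)\ \le\ \Big(\ln\rho+C\sqrt{\ln\rho\,\ln 2k}+C\ln 2k\Big)\,L .$$

**Corollary 3.** *The minimum cost of a network is $O(\log\rho+\log k)\,L$. If $\rho\to\infty$ and $k=\rho^{o(1)}$, it is at most $(1+o(1))\ln\rho\cdot L$.*

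For two terminals no factor is needed, whatever $k$ is. This is a routine consequence of flow duality, which we include to complete the picture.

**Proposition 4.** *If $|T|=2$ and $c$ is integral, then a cheapest network costs exactly $L$, and $L$ is attained by an integral packing.*

The proofs use the linear program
$$\min\ \sum_{e\in\mathcal E}c_ex_e\qquad\text{s.t.}\quad x(\delta(X))\ge f(X)\ \ \forall X\subseteq V,\qquad 0\le x\le1 .\tag{1}$$
Its dual is the packing problem, with the overloads as multipliers of the upper bounds. Hence (1) has optimum $L$, and every network costs at least $L$. For $k=1$ the upper bounds do not affect the optimum, so overloads are unnecessary.

**Proof of Proposition 4.** Let $T=\{s,t\}$. Replace each hyperedge $e$ by an arc $(e^-,e^+)$ of capacity one and cost $c_e$, together with free uncapacitated arcs $(v,e^-)$ and $(e^+,v)$ for $v\in e$. An integral minimum cost $st$-flow of value $k$ gives a network. By flow duality its cost equals
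$$k(\pi(t)-\pi(s))-\sum_e\max\{0,\pi(e^+)-\pi(e^-)-c_e\}$$
for an integral potential $\pi$ with $\pi(e^-)\le\pi(v)\le\pi(e^+)$ whenever $v\in e$. Take the set $\{v\in V:\pi(v)\le i\}$ once for each integer $i$ with $\pi(s)\le i<\pi(t)$. A hyperedge $e$ crosses at most $\pi(e^+)-\pi(e^-)$ of these sets. So the value of this packing is at least the cost of the network. ∎

We turn to Theorem 2. The algorithm keeps a tentative solution for each level of missing connectivity. It buys hyperedges that make all these solutions cheaper at once, and it buys the tentative solution of the top level only when that has become cheap.

Several ingredients are known. Growing minimal violated sets, reverse deletion and laminar witness families come from [1, 16], and from [12] for element connectivity. Reducing the largest deficiency first is from [9]. The greedy rule is a form of Zelikovsky's relative greedy method [17]. Buying well-connected nodes so that an edge-weighted argument handles the rest is a theme of [14].

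**Set-up.** A set function $g$ is *skew-supermodular* if for all $X,Y\subseteq V$
$$g(X)+g(Y)\le\max\{g(X\cap Y)+g(X\cup Y),\ g(X\setminus Y)+g(Y\setminus X)\}.$$
The function $f$ has this property [9, 11]. The cut function $d$ of any hypergraph is symmetric and submodular, so
$$d(X)+d(Y)\ge\max\{d(X\cap Y)+d(X\cup Y),\ d(X\setminus Y)+d(Y\setminus X)\}.\tag{2}$$
Subtracting a cut function therefore preserves skew-supermodularity.

Fix an optimal solution $x$ of (1). If $L=0$, its support is a network of cost zero, so assume $L>0$. For a parameter $0<\varepsilon\le\frac14$ put
$$F_0=\{e: x_e\ge\varepsilon\text{ or }c_e=0\},\qquad \mathcal E'=\mathcal E\setminus F_0,\qquad p=f-d_{F_0}.$$
Then $c(F_0)\le L/\varepsilon$, and $x(\delta(X)\cap\mathcal E')\ge p(X)$ for all $X$.

We build two sets $S,R\subseteq\mathcal E'$, which may overlap, and work with the skew-supermodular function
$$q=2p-d_S-d_R .$$
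Once $q\le0$, we have $2p\le d_S+d_R\le2d_{S\cup R}$, so $F_0\cup S\cup R$ is a network. Doubling $p$ is what allows a hyperedge to serve in both sets.

A *trimming* $Z$ assigns a *part* $Z(e)\subseteq e$ to each $e\in\mathcal E'\setminus R$. Let $d_Z(X)$ count the parts that cross $X$, and put
$$\|Z\|=\sum_e c_e\,|Z(e)| .$$
The *defect* of $Z$ is $\max_X\,(q(X)-d_Z(X))$. Finally, for every integer $j$ put
$$\mu_j=(1-2\varepsilon)\max\{1,j/2\}\ \ge\ j/4 .$$

The next proposition measures the cost of lowering the defect by one after a set $D$ has been added to $S$.

**Proposition 5.** *Let $j\ge1$, and let $Z$ be a trimming of defect at most $j$. There is a nonnegative, nonincreasing function $\psi$ on the subsets $D\subseteq\mathcal E'\setminus S$ with the following properties.*

*(a) $\psi(\emptyset)\le2\rho L/\mu_j$, and $\psi(\emptyset)\le2\|Z^*\|$ for every trimming $Z^*$ of defect at most $j-1$.*

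*(b) For every $D$,*
$$\mu_j\,\psi(D)\le2L+\sum_{e\in\mathcal E'\setminus S}x_e\big(\psi(D)-\psi(D+e)\big).$$

*(c) For every $D$ there is a trimming $Z'$ with $q-d_D-d_{Z'}\le j-1$ and*
$$\|Z'\|\le3\|Z\|+14\,\psi(D).$$

*Both $\psi(D)$ and $Z'$ can be computed in polynomial time.*

**Proof.** A part of size one crosses nothing, so we may assume that $Z$ has no such part.

We run a process in continuous time $\sigma\ge0$, during which hyperedges are *released*. Let $Z^\sigma$ arise from $Z$ by giving each hyperedge $e$ released at or before time $\sigma$ the full part $e$. A set $X$ is *tight* at time $\sigma$ if $q(X)-d_{Z^\sigma}(X)=j$. The minimal tight sets are the *cores*. A hyperedge $e\in\mathcal E'\setminus R$ is *active* if it crosses a core that $Z(e)$ does not cross.

> **Algorithm 1: Releasing hyperedges.** Increase $\sigma$ from $0$ until no core is left, applying these rules to every $e\in\mathcal E'\setminus R$.
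>
> 1. At the first time $\sigma\ge c_e$ at which $e$ is active, set $\tau(e):=\sigma$ and choose a node $u(e)\in e$ that lies in a core.
> 2. Release $e$ at time $\tau(e)+c_e$.

The process has three properties.

1. *A tight set was tight at all earlier times, and a core is contained in or disjoint from every tight set.* The first statement follows from $q-d_Z\le j$. For the second, let $X$ be a core and $Y$ tight. Skew-supermodularity and $q-d_{Z^\sigma}\le j$ imply that $X\cap Y$ or $X\setminus Y$ is tight, and hence equal to $X$. In particular, the cores are disjoint. Each contains a terminal, because $f$ is positive on it.

2. *A hyperedge $e$ is active for a total time of at most $2c_e$.* A tight set $X$ has $d_{Z^\sigma}(X)=d_Z(X)$, so a released hyperedge is not active. Thus $e$ can be active only during $[0,c_e)$ and $[\tau(e),\tau(e)+c_e)$.

3. *For a core $X$, let $\Gamma(X)$ consist of the $e\in\mathcal E'\setminus(S\cup R)$ that cross $X$ while $Z(e)$ does not. Then $x(\Gamma(X))\ge\mu_j$.* Indeed, $(d_S+d_R+d_Z)(X)=2p(X)-j$. As $p$ is integral, $p(X)\ge\max\{1,j/2\}$. Since $x_e<\varepsilon$ on $\mathcal E'$,
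$$x(\Gamma(X))\ge p(X)-\varepsilon\,(2p(X)-j)\ge\mu_j .$$

The members of $\Gamma(X)$ are active, so the process ends by Properties 2 and 3.

Call two cores at time $\sigma$ adjacent if some hyperedge of $D$ meets both. The connected components are the *groups*. Let $g_\sigma(D)$ be their number, and define
$$\psi(D)=\int_0^\infty g_\sigma(D)\,d\sigma .$$
This function is nonnegative and nonincreasing.

*Proof of (a).* A hyperedge of $\mathcal E'$ meets at most $\rho$ cores. Summing Property 3 over the cores gives $\mu_jg_\sigma(\emptyset)\le\rho\sum_{e\text{ active}}x_e$.

Next, every core $X$ has $d_{Z^*}(X)>d_Z(X)$, so it is crossed by $Z^*(e)$ for some active $e$. Hence $g_\sigma(\emptyset)\le\sum_{e\text{ active}}|Z^*(e)|$. Integrate both inequalities and use Property 2.

*Proof of (b).* A hyperedge $e\in\mathcal E'\setminus S$ meets at most $1+g_\sigma(D)-g_\sigma(D+e)$ groups. Summing Property 3 over one core from each group gives
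$$\mu_j\,g_\sigma(D)\le\sum_{e\text{ active}}x_e+\sum_{e\in\mathcal E'\setminus S}x_e\big(g_\sigma(D)-g_\sigma(D+e)\big).$$
Again integrate and use Property 2.

*Proof of (c).* Put $q'=q-d_D$, and call a trimming $Y$ *complete* if $q'-d_Y\le j-1$. The trimming at the end of Algorithm 1 is complete. For a released hyperedge $e$ let
$$N_e=Z(e)\ \text{ if }Z(e)\ne\emptyset,\qquad N_e=\{u(e)\}\ \text{ otherwise}.$$
Go through the released hyperedges in reverse order of release. For each $v\in e\setminus N_e$ in turn, delete $v$ from the part of $e$ if the trimming stays complete. Let $Y$ be the result. An *item* is a pair $(v,e)$ with $e$ released and $v\in Y(e)\setminus N_e$.

Obtain $Z'$ from $Y$ by emptying all parts of size one. Then $Z'$ is complete, and
$$\|Z'\|\le\|Z\|+2\sum_{\text{items }(v,e)}c_e .\tag{3}$$

Let $\mathcal E_\sigma=\{e:\tau(e)\le\sigma<\tau(e)+c_e\}$. We claim that, for every $\sigma$,
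$$\#\{\text{items }(v,e):e\in\mathcal E_\sigma\}\ \le\ 3g_\sigma(D)+\sum_{e\in\mathcal E_\sigma}|Z(e)|+2g_{\sigma/2}(D).\tag{4}$$
Integrating (4) bounds the sum in (3) by $\|Z\|+7\psi(D)$, which gives (c). We prove (4) in three steps.

*Step 1: Witnesses.* Fix $\sigma$. Let $I$ be the set of items whose hyperedge is released after time $\sigma$. We may assume $I\ne\emptyset$. Let $Y^\sigma$ arise from $Y$ by restoring the full parts of all hyperedges released at or before time $\sigma$. It is complete.

For $i=(v,e)\in I$, write $Y^\sigma-i$ for the trimming with $v$ removed from the part of $e$. When $i$ was examined, the current trimming contained $Y^\sigma$. Hence $Y^\sigma-i$ is not complete. Since it contains $Z^\sigma$, there is a set $W$ with
$$q'(W)-d_{Y^\sigma-i}(W)=j .$$
We call any such set a *witness* of $i$. From $q-d_Z\le j$ and the completeness of $Y^\sigma$ we get:

- (W1) $W$ is tight at time $\sigma$, and no hyperedge of $D$ crosses it.
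- (W2) If $e'\ne e$ and $Y^\sigma(e')$ crosses $W$, then so does $Z(e')$.
- (W3) $v$ lies on one side of $W$, and all of $Y(e)\setminus\{v\}$, including $N_e$, lies on the other.

No set is a witness of two items. For items of different hyperedges this follows from (W2) and (W3). For items of the same hyperedge it follows from (W3) and $N_e\ne\emptyset$.

Choose one witness for each item of $I$ so that $\sum|W|$ is minimum and, subject to this, $\sum|W|^2$ is maximum. We show that this family is laminar.

Suppose that the witnesses $W,W'$ of items $i,i'$ intersect and neither contains the other. Let $\{M,M'\}$ be one of $\{W\cap W',W\cup W'\}$ and $\{W\setminus W',W'\setminus W\}$, chosen so that $q'(M)+q'(M')\ge q'(W)+q'(W')$. The integral function $q'-d_{Y^\sigma-i}$ is at most $j$ everywhere, equals $j$ on $W$, and is at least $j-1$ on $W'$. By (2) its values on $M$ and $M'$ sum to at least $2j-1$. So one of these sets is a witness of $i$.

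By symmetry one of them is a witness of $i'$, and it must be the other one. Replacing $W,W'$ by $M,M'$ either lowers $\sum|W|$, or preserves it and raises $\sum|W|^2$. This is a contradiction.

*Step 2: The witness tree.* The chosen witnesses and $V$ are the vertices of a tree $\mathcal T$ with root $V$, ordered by inclusion. Identify each witness with the edge to its parent, and place each node of $H$ at the smallest tree vertex that contains it. A set of nodes crosses a witness exactly when the subtree that it spans contains the corresponding edge.

By (W1) and Property 1, no witness splits a group of any time $\sigma'\le\sigma$. So each such group is placed at a single vertex of $\mathcal T$.

The leaves other than the root are disjoint sets. Each contains a core of time $\sigma$, and therefore a whole group. Thus $\mathcal T$ has $\ell\le g_\sigma(D)+1$ leaves, and
$$\sum_{a:\,\deg a\ge3}\deg a\ \le\ 3\sum_{a:\,\deg a\ge3}(\deg a-2)=3(\ell-2)\le3g_\sigma(D).\tag{5}$$

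Consider an item $(v,e)\in I$ with witness $W$, and let $\mathcal T_e$ be the subtree spanned by $N_e$. By (W3), the tree path from $\mathcal T_e$ to the place of $v$ contains the edge $W$. Every edge on this path is crossed by $Y(e)$ but not by $Z(e)$. By (W2) it is the witness of an item of $e$. It separates $v$ from $N_e$, so by (W3) this item is $(v,e)$. Hence the path consists of the single edge $W$. We call its end in $\mathcal T_e$ the *foot* of the item.

*Step 3: Counting.* The items with $e\in\mathcal E_\sigma$ belong to $I$ and fall into three classes.

- The foot has degree at least three in $\mathcal T$. By (5) there are at most $3g_\sigma(D)$ such items.
- The foot has degree at most two, and $Z(e)\ne\emptyset$. If $\mathcal T_e$ is a single vertex, then $e$ has at most $2\le|Z(e)|$ such items. Otherwise their feet are distinct leaves of $\mathcal T_e$, and $\mathcal T_e$ has at most $|Z(e)|$ leaves.
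- The foot has degree at most two, and $Z(e)=\emptyset$. Then the foot is the place of $u(e)$, which lies in a core $X$ of time $\tau(e)$. Since $c_e\le\tau(e)$, we have $\sigma/2<\tau(e)\le\sigma$. Thus all of $X$ is placed at the foot, and $X$ contains a core of time $\sigma/2$. So the foot is the place of a group of time $\sigma/2$. There are at most $g_{\sigma/2}(D)$ such vertices, each the foot of at most two items.

This proves (4).

*Running time.* Algorithm 1 has at most $2|\mathcal E|$ events. We have $q-d_{Z^\sigma}=2f-d$, where $d$ is the cut function of an explicitly given hypergraph. Suppose that a core $X$ has $f(X)=\kappa(u,v)$ with $u\in X$ and $v\notin X$. Then $X$ minimizes $d$ among the sets that contain $u$ and avoid $v$, and all such minimizers are tight. So $X$ is the smallest minimizer. The cores are therefore found by minimum cut computations for all ordered pairs of terminals. Completeness is tested in the same way. ∎

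We now apply Proposition 5 to all levels at once. Let $b\ge3$ be an integer, and put
$$\varepsilon=\frac1{2b},\qquad\beta=2^b,\qquad h=\Big\lceil\frac{\ln\rho}{2\ln\beta}\Big\rceil,\qquad U_0=1120\,L .$$
Algorithm 2 runs in stages $K=2k+h,\dots,1$. In stage $K$ it uses the weights and the potential
$$w_j=j\,\beta^{2(j-K)}\quad(1\le j\le K),\qquad\Phi=\sum_{j=1}^Kw_j\|Z_j\| .$$

> **Algorithm 2: Constructing a network.**
>
> 1. Solve (1), form $F_0$, and set $S:=R:=\emptyset$.
> 2. Let $Z_j$ be the empty trimming for $j>2k$. For $j=2k,\dots,1$, let $Z_j$ be the trimming given by Proposition 5(c) for $j$, $Z_{j+1}$ and $D=\emptyset$.
> 3. For $K=2k+h,\dots,1$:
>    - (i) Let $Z_{K+1}$ be the empty trimming.
>    - (ii) Perform the following *round* twice, first with $U=\beta U_0$ and then with $U=U_0$.
>      - For $j=1,\dots,K$, let $\psi_j$ be the function of Proposition 5 for $j$ and $Z_{j+1}$. Put $P=\sum_jw_j\psi_j$ and $D:=\emptyset$.
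>      - While $P(D)>U/28$, add to $D$ a hyperedge $e\in\mathcal E'\setminus S$ that maximizes $(P(D)-P(D+e))/c_e$.
>      - For all $j$, compute the trimming $Z_j'$ of Proposition 5(c) that belongs to $\psi_j$ and $D$. Then set $S:=S\cup D$ and $Z_j:=Z_j'$ for all $j\le K$.
>    - (iii) If $K\le2k$, add to $R$ every $e$ with $Z_K(e)\ne\emptyset$, and remove these hyperedges from all trimmings.
> 4. Return $F=F_0\cup S\cup R$.

**Proof of Theorem 2.** We show that at the start of stage $K$,
$$q\le K,\qquad Z_j\text{ has defect at most }j-1\ \ (1\le j\le K),\qquad\Phi\le\beta^2U_0 .\tag{6}$$

The low levels contribute little. By Proposition 5(a), $\mu_j\ge j/4$ and $\rho\le\beta^{2h}$, any functions $\psi_j$ supplied by Proposition 5 satisfy
$$\sum_{j\le K-h}w_j\psi_j(\emptyset)\le8L\sum_{j\le K-h}\beta^{2(j-K+h)}\le10L .\tag{7}$$

*The first stage.* After Step 2, the first two statements of (6) hold because $q\le2k$ and by construction. Since $w_j\le w_{j+1}/\beta^2$, Proposition 5(c) and (7) give $\Phi\le3\Phi/\beta^2+140L$. Hence $\Phi\le U_0$.

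*One round.* Suppose that a round starts with the first two statements of (6) and with $\Phi\le\beta U$. Then $Z_{j+1}$ has defect at most $j$ for every $j\le K$, so Proposition 5 applies. Part (a), with $Z^*=Z_j$, gives
$$P(\emptyset)\le2\Phi\le2\beta U .$$
Use part (b) for the levels $j>K-h$. For these, $\mu_j\ge\mu_{K-h}$ and $\sum_j2Lw_j/\mu_j\le10L$. Use (7) for the other levels. We obtain, for every $D$,
$$P(D)\le20L+\frac1{\mu_{K-h}}\sum_{e\in\mathcal E'\setminus S}x_e\big(P(D)-P(D+e)\big).$$

While the loop runs, $P(D)>U/28\ge40L$. As $\sum_ec_ex_e=L$, the chosen hyperedge strictly decreases $P$ and satisfies
$$c_e\le\frac L{\mu_{K-h}}\cdot\frac{P(D)-P(D+e)}{P(D)-20L}.$$
The last fraction is at most $2$ in the final iteration. During the earlier iterations, $P(D)-20L$ starts below $2\beta U$ and stays above $U/56$. So their fractions sum to at most $\ln(112\beta)$. Therefore
$$c(D)\le\frac{(\ln\beta+7)\,L}{\mu_{K-h}} .\tag{8}$$

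By Proposition 5(c), the new $Z_j$ has defect at most $j-1$ for the new $q$. The new potential is at most
$$\frac3{\beta^2}\cdot\beta U+14\cdot\frac U{28}\le U .$$
So the two rounds of a stage take $\Phi$ from at most $\beta^2U_0$ to at most $U_0$.

*The end of a stage.* If $K>2k$, then $q\le K-1$ already. Otherwise Step (iii) adds to $R$ hyperedges of total cost at most
$$\|Z_K\|\le\Phi/K\le U_0/K.\tag{9}$$
A hyperedge crosses every set that one of its parts crosses. Hence $q\le K-1$ afterwards, and no defect increases. Passing to stage $K-1$ multiplies the remaining weights by $\beta^2$, which restores (6). After the last stage $q\le0$, so $F$ is a network.

*The total cost.* Let $\eta=\sum_{i=1}^{2k}1/i=O(\ln2k)$. We have
$$\sum_{K=1}^{2k+h}\frac1{\mu_{K-h}}\le\frac{h+2\eta}{1-1/b}.$$
Adding $c(F_0)\le2bL$, the bounds (9), and the bounds (8) for two rounds per stage gives
$$\frac{c(F)}L\le2b+1120\,\eta+\frac{2(\ln\beta+7)(h+2\eta)}{1-1/b}.$$
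Since $\ln\beta=b\ln2$ and $2h\ln\beta\le\ln\rho+2\ln\beta$, the right-hand side is at most
$$\ln\rho+O\Big(\frac{\ln\rho}b+b\ln2k\Big).$$
An integer $b\ge3$ within an additive constant of $\sqrt{\ln\rho/\ln2k}$ gives the stated factor.

*Running time.* Program (1) can be separated by minimum cuts. A network exists, so $k\le|\mathcal E|$, and the number of stages is polynomial. Each round adds at most $|\mathcal E|$ hyperedges to $D$, and all times and weights have polynomial encoding length. ∎

## 3 Sharpness and Node-Weighted Networks

The coefficient of $\ln\rho$ cannot be lowered. This follows from the classical lower bounds for set cover, by the reduction used in [13].

**Proposition 6.** *Fix any $k\ge1$. There are instances with largest requirement $k$ and $\rho\to\infty$ in which every network costs at least $(1-o(1))\ln\rho\cdot L$, where $L>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates the cheapest network within $(1-\gamma)\ln\rho+O(1)$ for a fixed $\gamma>0$.*

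**Proof.** Given a set cover instance with $n$ elements, add a new node $s$ to every set to obtain hyperedges of cost one. For each element $v$, add $k-1$ free edges $\{s,v\}$ and put $\kappa(s,v)=k$. The minimum cost of a network is the minimum size of a cover. Moreover, $\rho\le n+1$, and $L$ is positive and at most the fractional cover number. The second statement now follows because approximating set cover within $(1-\gamma')\ln n$ is NP-hard for every fixed $\gamma'>0$ [7].

For the first statement, take $N^3$ sets and $n=\lceil N^3e^N\rceil$ elements. Each element independently joins a uniformly random family of $N^2$ sets. Weight $1/N^2$ on every set shows that $L\le N$. A fixed family of $m=N(N-2)$ sets misses a given element with probability at least
$$\Big(1-\frac{N^2}{N^3-m}\Big)^m\ge\Big(1-\frac1{N-1}\Big)^m\ge e^{-N}.$$
So the probability that some family of $m$ sets is a cover is at most $2^{N^3}e^{-N^3}<1$. Hence some instance has ratio greater than $N-2=(1-o(1))\ln(n+1)$. One of its sets has at least $n/N$ elements, so $\rho\to\infty$. ∎

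Theorem 2 also applies to graphs. In *node-weighted element-connectivity network design*, edges and non-terminal nodes have nonnegative costs. We seek a cheapest subgraph in which any two terminals $u,v$ are joined by $\kappa(u,v)$ paths that share no edge and no non-terminal node.

**Corollary 7.** *If the non-terminals have degree at most $\Delta$, where $\Delta\ge2$, this problem can be approximated in polynomial time within the factor of Theorem 2 with $\rho=\min\{\Delta,|T|\}$. The factor is $O(\log\Delta)$ if all nodes have degree at most $\Delta$, and $O(\log n)$ on simple graphs with $n$ nodes, in both cases for arbitrary requirements.*

**Proof.** Build a hypergraph whose nodes are the terminals and the pairs $(w,a)$, where $w$ is a non-terminal and $a$ is an edge at $w$. Each edge $a$ becomes a hyperedge of size two, with a non-terminal end $w$ replaced by $(w,a)$. Each non-terminal $w$ becomes the hyperedge of all pairs $(w,a)$. Costs are inherited.

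Paths that share no edge and no non-terminal correspond to hyperedge-disjoint hyperpaths, so Theorem 2 applies. In a feasible instance $k$ is at most the maximum degree, which gives the last statement. ∎

For this problem, the corollary removes the factor $k$ from the bound $O(k\log n)$. It does not cover the variant in [5] in which a node of positive cost may be shared by several of the paths.

We do not know whether the dependence on $k$ in Theorem 2 can be removed. When $k$ is exponentially large in $r$, the linear bound from iterated rounding can still be the better one.
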